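# Outliers and the Magnitude Distance: A Breakdown Exponent of π/4 and the Sharp One-Point Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The magnitude distance was proposed as a measure of dataset similarity that works in high dimensions and is robust to outliers. We determine the limits of this robustness in two settings. For equidistant data of magnitude $M$, with many more than $M$ points, the number of adversarial outliers needed to move the normalized distance by a constant is $M^{\pi/4+o(1)}$. The same threshold holds for Gaussian samples in sufficiently high dimension. For arbitrary Euclidean datasets of $n$ points, the largest effect of a single outlier on the distance is $\Theta(n/\log^2 n)$. The extremal configurations are unions of concentric, mutually orthogonal simplices. The matching upper bounds allow outliers in any position and weights of any sign.

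## 1 Introduction

This paper studies the outlier robustness of the *magnitude distance*
$$d^t_{Mag}(X,Y)=2\operatorname{Mag}_{X\cup Y}(t)-\operatorname{Mag}_X(t)-\operatorname{Mag}_Y(t)$$
between finite sets $X,Y\subset\mathbb R^D$, introduced by Torkamani, Gouk and Sarkar (2026). Their Theorem 5.5 gives $d^t_{Mag}(X,Y)\le 2|X\cup Y|$ when the weightings involved are nonnegative. They deduce that adding samples has a bounded effect, and they observe experimentally that the distance stays small under Huber contamination.

Their bound leaves two questions open. How much contamination does the distance tolerate? And can one point really move it by an amount comparable to the size of the dataset? Negative weights make both questions difficult, because they let outliers cancel the interactions among the clean points.

Our contributions are as follows.

- In Section 4.1, we consider data whose pairwise distances are all equal, the limiting case of distance concentration. Theorem 4.1 shows that the breakdown exponent is exactly $\pi/4$.
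- In Section 4.2, we consider arbitrary data. Theorem 4.2 and Corollary 4.3 show that the linear bound on one-point sensitivity can be improved by a factor of order $\log^2 n$, and by no more.
- In Section 5, we transfer the $\pi/4$ threshold to the comparison of two Gaussian samples.

## 2 Related Work

### 2.1 Magnitude of Finite Sets

The basic theory is due to Leinster (2013), and its Hilbert space formulation to Meckes (2015). Gomi and Meckes (2025) proved that magnitude is at most cardinality for spaces of negative type, and Asao and Gomi (2025) made the inequality strict. This removes the sign assumption from the bound above, but leaves it linear. Devriendt (2025) gave exact formulas for the effect of deleting a point.

The closest earlier example is that of Andreeva et al. (2025), who showed that adding the centre of a cross-polytope can increase magnitude by an unbounded amount. Optimizing the radius in their example gives an increase of order $n^{2-\sqrt2}$. Recent stability results, such as those of Hiyoshi (2026) and Pendyala (2026), concern small displacements of a set.

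### 2.2 Techniques

Our trace bound extends the argument behind the Schur product inequalities of Vybíral (2020) and Khare (2021). The feature vectors it uses are standard, and Pendyala (2026) also applies them to magnitude.

Our constructions exploit the analyticity of spherical averages in infinite dimensions, a phenomenon known from Lévy's Brownian motion (McKean, 1963). We choose radii as Fekete points and use harmonic majorants as in weighted potential theory (Saff and Totik, 1997). Lemma E.3 is in the spirit of contractive division in Bergman spaces (Hedenmalm, 1991).

## 3 Preliminaries

For a finite Euclidean set $W$, the similarity matrix $\zeta(x,y)=e^{-\|x-y\|}$ is positive definite (Leinster, 2013, Theorem 2.5.3).

**Definition 3.1 (Magnitude).** The *weighting* of $W$ is $w=\zeta^{-1}\mathbb 1$, and $\operatorname{Mag}(W)=\sum_x w(x)$. We write $\operatorname{Mag}_W(t)=\operatorname{Mag}(tW)$. The *normalized magnitude distance* is $\tilde d^t_{Mag}(X,Y)=d^t_{Mag}(X,Y)/\operatorname{Mag}_{X\cup Y}(t)$.

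Put $\langle v,v'\rangle_\zeta=v^\top\zeta v'$. Since $\langle w,v\rangle_\zeta=\sum_x v(x)$, we have
$$\operatorname{Mag}(W)=\|w\|_\zeta^2=\max_{\|v\|_\zeta=1}\Big(\sum_x v(x)\Big)^2. \tag{1}$$
The weighting of a subset $X\subseteq W$ is the orthogonal projection of $w$ onto the vectors supported in $X$. Hence
$$0\le \operatorname{Mag}(W)-\operatorname{Mag}(X)\le\|v\|_\zeta^2\quad\text{whenever } v=w \text{ on } W\setminus X. \tag{2}$$
We also use $\operatorname{Mag}(W)\le|W|$ (Gomi and Meckes, 2025, Theorem 1.1) and the classical formula
$$e^{-\sqrt s}=\int_0^\infty e^{-\lambda s}\nu(\lambda)\,d\lambda,\qquad \nu(\lambda)=\frac{e^{-1/(4\lambda)}}{2\sqrt\pi\,\lambda^{3/2}}. \tag{3}$$
The probability density $\nu$ decreases on $[1,\infty)$, gives that interval mass $\operatorname{erf}(1/2)>1/2$, and satisfies
$$\frac{\nu'}{\nu}=\Big(\frac1{2\lambda}-\frac32\Big)^2-\frac94\ge-\frac94. \tag{4}$$

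The letters $c,C$ denote positive constants that may change from line to line. They never depend on the dimension.

## 4 Robustness to Outliers

For a clean set $X$ and a set of outliers $E$,
$$d^t_{Mag}(X,X\cup E)=\operatorname{Mag}_{X\cup E}(t)-\operatorname{Mag}_X(t).$$

### 4.1 Breakdown in High Dimensions

Suppose that $X$ has $n$ points and all its scaled pairwise distances equal $\ell$. Its weighting is positive, and
$$\operatorname{Mag}_X(t)=\frac{n}{1+(n-1)e^{-\ell}}. \tag{5}$$
This is asymptotic to $e^\ell$ when $ne^{-\ell}\to\infty$.

**Theorem 4.1 (Breakdown exponent).** For every $\eta\in(0,1/10]$ there are $c,\ell_0>0$ with the following property. Let $X\subset\mathbb R^D$ have $n$ points, with $t\|x-x'\|=\ell\ge\ell_0$ for all distinct $x,x'\in X$.

1. Every $E\subset\mathbb R^D$ with $|E|\le e^{(\pi/4-\eta)\ell}$ satisfies
$$\operatorname{Mag}_{X\cup E}(t)\le(1+e^{-c\ell})\,e^\ell.$$
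2. If $n\ge e^\ell$ and $D\ge2n$, some $E\subset\mathbb R^D$ with $|E|\le e^{(\pi/4+\eta)\ell}$ satisfies
$$\operatorname{Mag}_{X\cup E}(t)\ge\tfrac13\min\{n,\,e^{(1+c)\ell}\}.$$

Let $M=\operatorname{Mag}_X(t)\to\infty$ with $n/M\to\infty$. Then $\tilde d^t_{Mag}(X,X\cup E)\to0$ for every choice of $M^{\pi/4-\eta}$ outliers, while $M^{\pi/4+\eta}$ well-placed outliers drive it to $1$. In particular, a vanishing fraction of contamination causes breakdown.

The mechanism is as follows. The magnitude of $X$ is far below $n$ because the feature vectors of its points share a common component. The outliers form smaller simplices, and a signed combination of their common components cancels that of $X$. Each smaller simplex needs enough points to carry its coefficient cheaply. The exponent $\pi/4$ measures the size of the coefficients required.

### 4.2 Sensitivity to a Single Outlier

**Theorem 4.2 (Worst-case datasets).** There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$ and $t>0$.

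1. In every dimension, if $|X|\le n$, $p$ is any point and $M=\operatorname{Mag}_{X\cup\{p\}}(t)$, then
$$d^t_{Mag}(X,X\cup\{p\})\le C\min\Big\{\frac n{\log^2n},\ \frac M{\log 2M}\Big\}.$$
2. For every $1\le m\le n$ there are $X,E\subset\mathbb R^{2n}$ with $|X|\le n$, $|E|\le m$ and
$$d^t_{Mag}(X,X\cup E)\ge c\,n\,\frac{\log^2(m+1)}{\log^2n}.$$

**Corollary 4.3 (Global sensitivity).** Over all dimensions, all sets with $|X|,|Y|\le n$ and all points $p$,
$$\sup\big|d^t_{Mag}(X,Y\cup\{p\})-d^t_{Mag}(X,Y)\big|=\Theta\big(n/\log^2n\big).$$

For the upper bound, apply part 1 to $X\cup Y$ and to $Y$. For the lower bound, apply part 2 with $m=1$ and $Y=X$.

Negative weights are essential to part 2. If $X\cup\{p\}$ has a nonnegative weighting $w$, then (2) bounds the increase by $w(p)^2\le1$. Part 2 also shows that $n^\epsilon$ outliers can move the normalized distance by a constant, for any fixed $\epsilon>0$. So the stability in Theorem 4.1 does not extend to arbitrary clean data.

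## 5 Application: Contaminated Gaussian Samples

Torkamani et al. recommend scales of order $1/\sqrt D$, and they test robustness by comparing a clean sample with a contaminated one. We obtain the threshold for this comparison when the outliers may depend on the samples.

**Corollary 5.1.** Let $X,Y$ be independent samples of size $n$ from $N(0,I_D)$, and let $t=\ell/\sqrt{2D}$. Suppose that $\ell\to\infty$, $ne^{-\ell}\to\infty$ and $D/n^3\to\infty$. Fix $\eta\in(0,1/10]$. With probability tending to one, $\operatorname{Mag}_X(t)=(1+o(1))e^\ell$ and
$$\sup_{|E|\le e^{(\pi/4-\eta)\ell}}\tilde d^t_{Mag}(X,Y\cup E)=o(1),\qquad \sup_{|E|\le e^{(\pi/4+\eta)\ell}}\tilde d^t_{Mag}(X,Y\cup E)\ge1-o(1).$$

For example, at $\ell=\log n-\log\log n$, breakdown takes $n^{\pi/4+o(1)}$ outliers.

## 6 Conclusion

On equidistant data the magnitude distance has breakdown exponent $\pi/4$, and on arbitrary data its one-point sensitivity has order $n/\log^2n$. These results concern adversarial outliers and unrestricted dimension, so they do not conflict with the good behaviour observed for distant outliers at small scales.

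We have not determined the worst-case effect of $m$ outliers on arbitrary data. Theorem 4.2 places it between constant multiples of $n\log^2(m+1)/\log^2n$ and $nm/\log^2n$.

## References

- R. Andreeva, J. Ward, P. Skraba, J. Gao and R. Sarkar. Approximating metric magnitude of point sets. *AAAI*, 2025.
- Y. Asao and K. Gomi. Geometric interpretation of magnitude. arXiv:2510.26118, 2025.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
- K. Devriendt. The geometry of magnitude for finite metric spaces. arXiv:2510.14684, 2025.
- K. Gomi and M. Meckes. Magnitude and matrix inequalities. arXiv:2509.24221, 2025.
- H. Hedenmalm. A factorization theorem for square area-integrable analytic functions. *J. Reine Angew. Math.* 422, 1991.
- Y. Hiyoshi. Continuity of the magnitude for finite metric spaces with nonnegative weightings. arXiv:2608.30365, 2026.
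- A. Khare. Sharp nonzero lower bounds for the Schur product theorem. *Proc. Amer. Math. Soc.* 149, 2021.
- T. Leinster. The magnitude of metric spaces. *Doc. Math.* 18, 2013.
- H. P. McKean. Brownian motion with a several-dimensional time. *Theory Probab. Appl.* 8, 1963.
- M. Meckes. Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Anal.* 42, 2015.
- V. S. Pendyala. Thirteen results in magnitude theory. arXiv:2610.13958, 2026.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- S. Torkamani, H. Gouk and R. Sarkar. Magnitude distance: A geometric measure of dataset similarity. arXiv:2602.08859, 2026.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.* 368, 2020.

## A Proofs: Trace Bound

In all proofs we absorb the scale into the points and take $t=1$.

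We use the maximum principle in its extended form (Ransford, 1995, Theorem 3.6.9). On a slit disc or slit half-plane, a subharmonic function is nonpositive if it is bounded above and has nonpositive upper limit at all but finitely many boundary points.

For a finitely supported real function $v$ and a parameter $\Lambda\ge1$, define
$$g_v(a)=\sum_xv(x)e^{-a\|x\|^2},\qquad \Phi_x=e^{-\Lambda\|x\|^2/2}\bigoplus_{j\ge0}\sqrt{\frac{\Lambda^j}{j!}}\,x^{\otimes j},\qquad A_v=\sum_xv(x)\Phi_x\Phi_x^\top.$$
Then $\langle\Phi_x,\Phi_y\rangle=e^{-\Lambda\|x-y\|^2/2}$, so the Hilbert–Schmidt norm of $A_v$ satisfies
$$\|A_v\|_{HS}^2=\sum_{x,y}v(x)v(y)e^{-\Lambda\|x-y\|^2}.$$

**Lemma A.1.** Suppose that $v$ has at most $N$ nonzero entries.

1. $\int_0^\infty g_v^2\,\nu\le\|v\|_\zeta^2$.
2. For some $\Lambda\ge1$, $\|A_v\|_{HS}^2\le2\|v\|_\zeta^2$.
3. For every $\Lambda\ge1$ and every bounded complex sequence $F$,
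$$\Big|\sum_xv(x)\,\mathbb EF\big(\operatorname{Poi}(\Lambda\|x\|^2)\big)\Big|\le\|F\|_\infty\sqrt N\,\|A_v\|_{HS}.$$
In particular, $|g_v(a)|\le\sqrt N\|A_v\|_{HS}$ for complex $a$ with $|a-1|\le1$.

*Proof.* The kernel $e^{2a\langle x,y\rangle}-1$ is positive semidefinite for $a>0$. Hence $g_v(a)^2\le\sum v(x)v(y)e^{-a\|x-y\|^2}$. By (3), the right side has $\nu$-mean $\|v\|_\zeta^2$. This gives part 1, and also part 2 because $[1,\infty)$ has mass greater than $1/2$.

The squared norms of the components of $\Phi_x$ are the probabilities of $\operatorname{Poi}(\Lambda\|x\|^2)$. So the sum in part 3 is $\operatorname{tr}(A_v\hat F)$, where $\hat F$ multiplies component $j$ by $F(j)$. Since $A_v$ has rank at most $N$, its trace norm is at most $\sqrt N\|A_v\|_{HS}$. For the last assertion take $F(j)=(1-a/\Lambda)^j$. ∎

## B Proofs: Stability Below the Breakdown Exponent

Let $h(a)=e^{\ell/2-a\ell^2/2}$. By (3), $h$ is a unit vector in $L^2(\nu)$.

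**Lemma B.1.** For each $\theta\in(0,1)$ there is $c>0$ such that the following holds for large $\ell$. If $g$ is entire, $\int|g|^2\nu\le1$, and $|g|\le e^{\pi\theta\ell/8}$ on the disc $|a-1|\le1$, then $|\int gh\,\nu|\le e^{-c\ell}$.

*Proof.* Substitute $z=1/(8a)$ and write $\tilde g(z)=g(a)$. The measure $\nu(a)\,da$ becomes $\sqrt{2/\pi}\,z^{-1/2}e^{-2z}dz$, and the disc becomes the half-plane $\operatorname{Re}z\ge1/16$. Set $z_0=\theta\ell/4$ and $z_1=(1+\theta)\ell/8$.

The map $z=z_0/\cos\omega$ takes the strip $0<\operatorname{Re}\omega<\pi/2$ conformally onto the right half-plane minus $(0,z_0]$. On this domain,
$$U(z)=z_0\operatorname{Re}\Big(\omega+\frac{1-\sin\omega}{\cos\omega}\Big)$$
is bounded and harmonic. Its boundary values are $z$ on the slit and $\pi z_0/2=\pi\theta\ell/8$ on the imaginary axis. For real $z\ge z_1$, the angle $\omega$ is real and bounded away from zero, so
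$$z-U(z)=z(\sin\omega-\omega\cos\omega)\ge cz.$$

For a unit vector $\chi\in L^2[0,1]$, put $F(z)=\int_0^1\tilde g(z+1+s)\chi(s)\,ds$. Then $|F|\le e^{\pi\theta\ell/8}$ on the right half-plane. By Cauchy–Schwarz, $|F(z)|\le C\ell^{1/4}e^z$ on the slit. The maximum principle gives $|F|\le C\ell^{1/4}e^U$. Maximizing over $\chi$, we obtain
$$\int_{z+1}^{z+2}|\tilde g(s)|^2e^{-2s}\,ds\le C\ell^{1/2}e^{-2cz}\qquad(z\ge z_1).$$
Thus $|g|^2\nu$ has mass at most $e^{-c\ell}$ on $\{z\ge z_1+1\}$.

On the other hand, $h^2e^{-2z}=\exp(-(\ell-4z)^2/(8z))$. So $h^2\nu$ has mass at most $e^{-c\ell}$ on $\{z\le z_1+1\}$. Apply Cauchy–Schwarz on each of the two regions. ∎

*Proof of Theorem 4.1, part 1.* We may assume $E\cap X=\emptyset$. After adding one dimension and moving the origin, the points of $X$ are orthogonal vectors of length $\ell/\sqrt2$. Let $m=\lfloor e^{(\pi/4-\eta)\ell}\rfloor$.

Take any $v$ on $X\cup E$ with $\|v\|_\zeta=1$, and choose $\Lambda\ge1$ with $\|A_v\|_{HS}^2\le2$. Form $X_0$ by removing from $X$ the $m$ points where $|v|$ is largest, or all points if $n\le m$. Put
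$$v_0=v\mathbb 1_{X_0},\qquad v_1=v-v_0,\qquad \beta=e^{-\ell/2}\sum_xv_0(x).$$
Then $g_{v_0}=\beta h$, and $v_1$ has at most $2m$ nonzero entries.

The Gram matrix of $(\Phi_x)_{x\in X}$ has diagonal entries $1$ and off-diagonal entries $\gamma=e^{-\Lambda\ell^2/2}$, so it dominates $I/2$. Therefore the $j$-th singular value of $A_{v\mathbb 1_X}$ is at least half the $j$-th largest value of $|v|$ on $X$. This operator differs from $A_v$ by an operator of rank at most $m$. The Eckart–Young theorem gives
$$\sum_xv_0(x)^2\le4\|A_v\|_{HS}^2\le8.$$
Consequently $\|A_{v_0}\|_{HS}^2\le8+\gamma^2e^\ell\beta^2\le8+\beta^2$, and so $\|A_{v_1}\|_{HS}\le5(1+|\beta|)$.

By Lemma A.1,
$$\|g_{v_1}\|_{L^2(\nu)}\le1+|\beta|,\qquad |g_{v_1}(a)|\le5\sqrt{2m}\,(1+|\beta|)\quad(|a-1|\le1).$$
For large $\ell$, Lemma B.1 applies to $g_{v_1}/(1+|\beta|)$ with $\theta=1-\eta$. Hence
$$|\beta|=\Big|\int(g_v-g_{v_1})h\,\nu\Big|\le1+e^{-c\ell}(1+|\beta|),$$
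which gives $|\beta|\le1+3e^{-c\ell}$. Finally,
$$\Big|\sum_xv(x)\Big|=\big|\beta e^{\ell/2}+g_{v_1}(0)\big|\le(1+3e^{-c\ell})e^{\ell/2}+Ce^{\pi\ell/8}.$$
Since $\pi/8<1/2$, the claim follows from (1) after decreasing $c$. ∎

## C Proofs: Breakdown Above the Exponent

### C.1 Shells

Write $z=x+iy$. Let $\mathcal H$ be the Hilbert space of functions on $\operatorname{Re}z>0$ of the form
$$f(z)=\int_0^\infty G(\lambda)e^{-\lambda z}\,d\lambda,\qquad \|f\|^2=\int_0^\infty\frac{|G|^2}{\nu}<\infty.$$
We call $G$ the density of $f$. By (3), evaluation at $u>0$ is represented by $k_u(z)=e^{-\sqrt{z+u}}$, and
$$|f(z)|\le\|f\|\,e^{-\sqrt{x/2}}. \tag{6}$$

A *shell* at level $s\ge1$ consists of $n_s$ points $\sqrt s\,e_i$, where the $e_i$ are standard basis vectors. Different points always use different basis vectors, including points in different shells. Put
$$\vartheta_s=\frac{1-e^{-\sqrt{2s}}}{n_s}\in\Big[\frac1{2n_s},\frac1{n_s}\Big].$$

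**Lemma C.1.** Let $W$ consist of shells at the levels in a finite set $R$, together with one at a level $u_*\notin R$. Define
$$\Gamma_R=\min_{c\in\mathbb R^R}\ \Big\|k_{u_*}-\sum_{s\in R}c_sk_s\Big\|^2+\sum_{s\in R}\vartheta_sc_s^2.$$
Then
$$\Big|\sqrt{\operatorname{Mag}(W)}-(\vartheta_{u_*}+\Gamma_R)^{-1/2}\Big|\le\Big(2\sum_{s\in R}n_s\Big)^{1/2}.$$

*Proof.* By symmetry the weighting is constant on each shell. The vector $\bar w$ of total shell weights solves $Q\bar w=\mathbb 1$, where $Q=(e^{-\sqrt{s+s'}})+\operatorname{diag}(\vartheta_s)$. Thus $\operatorname{Mag}(W)=\mathbb 1^\top Q^{-1}\mathbb 1$.

The Schur complement formula gives $(Q^{-1})_{u_*u_*}=(\vartheta_{u_*}+\Gamma_R)^{-1}$. Also $Q^{-1}\preceq\operatorname{diag}(2n_s)$. Apply the triangle inequality to $\mathbb 1=\mathbb 1_{\{u_*\}}+\mathbb 1_R$ in the norm defined by $Q^{-1}$. ∎

### C.2 Choice of Levels

For a finite set $S$ of levels, let $\mathcal H_S$ be the subspace of functions vanishing on $S$. Let $\varphi_s\in\operatorname{span}\{k_{s'}:s'\in S\}$ equal $1$ at $s$ and $0$ on $S\setminus\{s\}$. The projection of $k_u$ onto $\mathcal H_S$ is
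$$r_u=k_u-\sum_{s\in S}\varphi_s(u)k_s.$$
Put $\sigma(u)=\|r_u\|^2$. This is the maximum of $|f(u)|^2$ over the unit ball of $\mathcal H_S$.

Let $\tau$ be large, let $1\le\kappa\le\tau$, and set $\varepsilon=e^{-\pi\tau/2}$.

**Lemma C.2.** There is a nonempty set $S\subset I=[\kappa\tau,\pi^2\tau^2/8]$ such that
$$|S|\le4\tau^3,\qquad \|\varphi_s\|^2\le1/\varepsilon\ \ (s\in S),\qquad \sigma(u)\le\varepsilon\ \ (u\ge\kappa\tau).$$

*Proof.* The map $u\mapsto k_u$ extends holomorphically to $\operatorname{Re}u>0$, with norm at most $1$. For $u\in I$, expand it at $\lfloor u\rfloor$ and keep $\lceil3\tau\rceil$ terms. By Cauchy's estimates, every such $k_u$ lies within $e^{-2\tau}$ of one fixed subspace of dimension at most $N=\lfloor4\tau^3\rfloor$. Let $\Pi$ be the projection onto that subspace.

Let $K_S$ be the Gram matrix of $(k_s)_{s\in S}$, with $\det K_\emptyset=1$. By compactness, some $S\subset I$ maximizes $\varepsilon^{-|S|}\det K_S$ subject to $|S|\le N+1$. Comparing with $S\setminus\{s\}$ gives
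$$\|\varphi_s\|^2=\det K_{S\setminus\{s\}}/\det K_S\le1/\varepsilon.$$
The matrix $(\langle\varphi_s,\Pi k_{s'}\rangle)_{s,s'\in S}$ therefore differs entrywise from the identity by at most $e^{-\tau}$. It is diagonally dominant and has rank at most $N$, so $|S|\le N$.

We may thus also compare with $S\cup\{u\}$ for $u\in I\setminus S$, which gives $\sigma(u)=\det K_{S\cup\{u\}}/\det K_S\le\varepsilon$. To the right of $I$ we have $\sigma(u)\le e^{-\sqrt{2u}}\le\varepsilon$. Finally, $S$ is nonempty because $\|k_{\kappa\tau}\|^2>\varepsilon$. ∎

We fix this set $S$. The next two lemmas improve (6) for functions in $\mathcal H_S$, on a disc that extends well beyond $I$.

**Lemma C.3.** Let $a,H>0$. Suppose that $f$ is holomorphic with $|f|\le1$ on $\operatorname{Re}z>0$, and $|f|\le e^{-H}$ on $[a,\infty)$. Then
$$\log|f(z)|\le-\frac{2H}\pi\operatorname{Re}\arcsin\frac za\le-\frac{2H}{\pi}\cdot\frac x{|z|+a}.$$

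*Proof.* The first inequality is the maximum principle on the slit half-plane. For the second, write $z=a\sin(\alpha+i\beta)$ with $0\le\alpha\le\pi/2$. Then $x=a\sin\alpha\cosh\beta\le\alpha(|z|+a)$. ∎

**Lemma C.4.** Let $\beta\in(0,1]$ and $\delta=\beta^2/512$. If $f\in\mathcal H_S$, $\|f\|\le1$ and $|z|^2\le(2-\beta)\tau^2x$, then
$$|f(z)|\le\exp\big(4\kappa-(1+\delta)\sqrt{x/2}\big).$$

*Proof.* By Lemma C.2, $|f|\le e^{-\pi\tau/4}$ on $[\kappa\tau,\infty)$. If $|z|^2\le\tau^2x/4$, then Lemma C.3 gives
$$\log|f(z)|\le-\frac{x}{\sqrt x+2\kappa}\le2\kappa-\sqrt x,$$
which suffices.

For the remaining points, consider the disc $|z-\tau^2|<\tau^2$ slit along $(0,\tau^2]$. The map $\omega=\sqrt{z/\tau^2-1}$ takes it onto the right half of the unit disc. Put
$$\xi=\operatorname{Re}\omega,\qquad q=\tfrac12(1-|\omega|^2),\qquad \rho=\sqrt{\xi^2+q}=\tau^{-1}\sqrt{x/2}.$$
The function
$$V(z)=\tau\operatorname{Re}\Big(\frac\pi4+\omega-\arctan\omega\Big)=\tau\Big(\xi+\frac12\arctan\frac q\xi\Big)$$
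is bounded and harmonic. Its boundary values are $\sqrt{x/2}$ on the circle and $\pi\tau/4$ on the slit.

The subharmonic function $\log|f|+V-\kappa\tau^2\operatorname{Re}(1/z)$ is bounded above, and it is nonpositive at every boundary point other than $0$. On the circle this follows from (6), and on $[\kappa\tau,\tau^2]$ from Lemma C.2. On $(0,\kappa\tau]$ it follows from $\kappa\tau^2/z\ge\tau$. Hence
$$\log|f(z)|\le4\kappa-V(z)\qquad\text{when }|z|^2\ge\tau^2x/4.$$

It remains to prove $V\ge(1+\delta)\tau\rho$; points on the slit follow by continuity. The hypothesis on $z$ gives
$$4q\ge1-|\omega|^4=\frac{2\tau^2x-|z|^2}{\tau^4}\ge2\beta\rho^2.$$
For $\xi\le s\le\rho$, put $q_s=\rho^2-s^2\in[0,1/2]$ and $\psi(s)=s+\frac12\arctan(q_s/s)$. Then $\psi(\xi)=V/\tau$, $\psi(\rho)=\rho$, and
$$-\psi'(s)=\frac{q_s(1-2q_s)}{2(s^2+q_s^2)}\ge0.$$
The subinterval on which $q/4\le q_s\le q/2$ has length at least $q/(8\rho)$, and there $-\psi'\ge q/(16\rho^2)$. Therefore $V/\tau-\rho\ge q^2/(128\rho^3)\ge\delta\rho$. ∎

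*Proof of Theorem 4.1, part 2.* After a rigid motion, $X$ is a shell at level $u_*=\ell^2/2$. Take $\kappa=1$ and $\tau=(1+\eta)\ell/2$. Then $u_*=2\tau^2/(1+\eta)^2$ lies to the right of $I$ and below $2\tau^2$. Lemmas C.4 and C.2 give, for some $\delta=\delta(\eta)>0$,
$$\sigma(u_*)\le e^{8-(1+\delta)\ell},\qquad \varphi_s(u_*)^2\le e^{-\ell}/\varepsilon.$$

Let $E$ consist of one shell of size $\lceil e^{\eta\ell/10}/\varepsilon\rceil$ at each level of $S$. Since $1/\varepsilon=e^{\pi(1+\eta)\ell/4}$, for large $\ell$ we have
$$|E|\le e^{(\pi/4+\eta)\ell}\le e^{0.9\ell}\le n.$$
In particular, the configuration fits in $\mathbb R^{2n}$. The coefficients $c_s=\varphi_s(u_*)$ give
$$\Gamma_S\le e^{8-(1+\delta)\ell}+4\tau^3e^{-\ell-\eta\ell/10}\le e^{-(1+c)\ell}.$$
By Lemma C.1,
$$\sqrt{\operatorname{Mag}(X\cup E)}\ge\big(\tfrac12\min\{n,e^{(1+c)\ell}\}\big)^{1/2}-\sqrt2\,e^{0.45\ell}.$$
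The minimum is at least $e^\ell$, so the claim follows for large $\ell$. ∎

## D Proofs: Upper Bound for a Single Outlier

*Proof of Theorem 4.2, part 1.* Put $p=0$, let $w$ be the weighting of $X\cup\{0\}$, and write $\Delta=M-\operatorname{Mag}(X)$. Let $q(x)=2+\|x\|^2$.

**Step 1: reduction to a linear functional.** By (3) and (4),
$$\big(\tfrac94+s\big)e^{-\sqrt s}=\int_0^\infty e^{-\lambda s}\big(\nu'+\tfrac94\nu\big)\,d\lambda$$
is a nonnegative mixture of exponentials. So $(\frac94+\|x-y\|^2)\zeta(x,y)$ is a positive semidefinite kernel. So is $\langle x,y\rangle\zeta(x,y)$, by the Schur product theorem. Since
$$q(x)+q(y)=\tfrac74+\big(\tfrac94+\|x-y\|^2\big)+2\langle x,y\rangle,$$
every $v$ satisfies
$$\langle qv,v\rangle_\zeta\ge\tfrac78\|v\|_\zeta^2. \tag{7}$$
The vector $2w/q$ agrees with $w$ at $0$. Thus (2) and (7) give
$$\Delta\le4\|w/q\|_\zeta^2\le5\langle w,w/q\rangle_\zeta=5\sum_x\frac{w(x)}{q(x)}. \tag{8}$$

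**Step 2: the bound in terms of $M$.** Let $g(a)=\sum_xw(x)e^{-aq(x)}=e^{-2a}g_w(a)$. The last sum in (8) is $\int_0^\infty g$. By Lemma A.1 and Cauchy–Schwarz,
$$\int_\alpha^\infty|g|\le C\sqrt M\,e^{1/(8\alpha)}\qquad(\alpha>0). \tag{9}$$
By (7), $\|e^{-aq}w\|_\zeta$ decreases in $a$, so $|g(a)|=|\langle w,e^{-aq}w\rangle_\zeta|\le M$. Splitting the integral at $\alpha=1/\log2M$ gives $\Delta\le CM/\log2M$.

**Step 3: the bound in terms of $n$.** Since $M\le n+1$, we may assume $L=\log n\ge2$. Set $k=\lceil L/24\rceil$. For $\alpha\in[1/L,2/L]$ and $N\sim\operatorname{Poi}(\alpha q)$, the exponential series gives
$$\frac1q=\frac{e^{-\alpha q}}q+\sum_{j=1}^k\frac{\alpha^j}{j!}q^{j-1}e^{-\alpha q}+\alpha\,\mathbb E\frac{\mathbb 1_{N\ge k}}{N+1}. \tag{10}$$
We sum each term against $w$.

The variable $N$ can be obtained from $J\sim\operatorname{Poi}(\Lambda\|x\|^2)$ by thinning with probability $\alpha/\Lambda$ and adding an independent $\operatorname{Poi}(2\alpha)$. This procedure does not depend on $x$. So the last term of (10) is $\mathbb EF(J)$ with $\|F\|_\infty\le\alpha/(k+1)$. By Lemma A.1, its contribution is at most
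$$\frac{\alpha}{k+1}\sqrt{2(n+1)M}\le\frac{Cn}{L^2}.$$

The other terms contribute
$$\int_\alpha^\infty g+\sum_{j=1}^k\frac{\alpha^j}{j!}(-1)^{j-1}g^{(j-1)}(\alpha). \tag{11}$$
Average over $\alpha=s/L$, where $s\in[1,2]$ has probability density
$$\chi(s)=(2k+1)\binom{2k}k(s-1)^k(2-s)^k.$$
After $j-1$ integrations by parts, with no boundary terms, the $j$-th summand becomes
$$\frac1{j!}\int_1^2(s^j\chi)^{(j-1)}(s)\,g(s/L)\,\frac{ds}L.$$
Cauchy's estimate on circles of radius $1$ gives $|(s^j\chi)^{(j-1)}|/j!\le(2k+1)48^k$. By (9), the average of (11) is at most
$$\big(1+k(2k+1)48^k\big)\int_{1/L}^\infty|g|\le Ce^{6k}\sqrt n\,e^{L/8}\le Cn^{7/8}.$$
Together with (8), this proves $\Delta\le Cn/\log^2n$. ∎

## E Proofs: Worst-Case Datasets

We keep the notation of Appendix C. The shells at the levels in $S$ now belong to the clean set. Their role is to correlate a large outer shell with a small inner one. Put $b=7\tau^2/4$.

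**Lemma E.1.** Let $f\in\mathcal H$.

1. For real $y$, the functions $f_y(z)=f(z)/(z+2-iy)$ satisfy $\|f_y\|\le2\|f\|$ and $\int_{\mathbb R}\|f_y\|^2dy\le4\|f\|^2$.
2. If $f(a)=0$ with $a>0$, then $f/(z-a)\in\mathcal H$.

*Proof.* Multiplication by $e^{-sz}$ shifts the density to the right by $s$. By (4), $\|e^{-sz}f\|\le e^{9s/8}\|f\|$. Part 1 follows from
$$f_y=\int_0^\infty e^{iys}e^{-2s}e^{-sz}f\,ds$$
by Minkowski's inequality and Plancherel's theorem.

In part 2 the quotient has density
$$\int_0^\lambda e^{as}G(\lambda-s)\,ds=-\int_0^\infty e^{-as}G(\lambda+s)\,ds.$$
Apply Minkowski's inequality to the first expression on $\lambda\le1$, using the shift bound. Apply it to the second on $\lambda\ge1$, where $\nu$ decreases. ∎

**Lemma E.2.** There is an absolute constant $C_1\ge1$ such that every $f\in\mathcal H_S$ with $zf\in\mathcal H$ satisfies
$$\|zf\|^2-b\operatorname{Re}\langle zf,f\rangle\ge-C_1\kappa^2b\,\|f\|^2.$$

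*Proof.* Expand the exponential in $1/\nu=2\sqrt\pi\lambda^{3/2}e^{1/(4\lambda)}$. The first two terms form the increasing function $\varpi(\lambda)=2\sqrt\pi(\lambda^{3/2}+\lambda^{1/2}/4)$. The others are positive multiples of negative powers of $\lambda$. Hence there is a positive measure $\mu$ on $(0,\infty)$ with
$$\frac1{\nu(\lambda)}=\varpi(\lambda)+2\pi\int e^{-2x\lambda}\,d\mu(x).$$
Taking $\lambda=(8x)^{-1/2}$ shows that $\mu(0,x]\le Ce^{\sqrt{2x}}$ for $x\ge1$. By Plancherel's theorem,
$$\|f\|^2=\int|G|^2\varpi\,d\lambda+\iint|f(x+iy)|^2\,dy\,d\mu(x). \tag{12}$$

If $zf$ has density $G_1$, then $G(\lambda)=\int_0^\lambda G_1$. Integrate by parts up to endpoints $\lambda_j\to\infty$ along which $|G|^2\varpi\to0$. This gives $2\operatorname{Re}\int G_1\bar G\varpi=-\int|G|^2\varpi'\le0$. So the first part of (12) contributes a nonnegative amount to the form in the lemma.

The second part contributes $\iint(|z|^2-bx)|f|^2\,dy\,d\mu$. Let $\delta$ be given by Lemma C.4 with $\beta=1/4$, and put $x_0=(16\kappa/\delta)^2$. The region $x\le x_0$ contributes at least $-bx_0\|f\|^2$.

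For $x>x_0$, note that $f(x+iy)=(x+2)f_y(x+iy)$ and $f_y\in\mathcal H_S$. Lemmas C.4 and E.1 give
$$\int_{\{y:\,|z|^2\le bx\}}|f(x+iy)|^2\,dy\le4(x+2)^2e^{8\kappa-(1+\delta)\sqrt{2x}}\|f\|^2.$$
Here $8\kappa\le\delta\sqrt x/2$. So this region contributes at least
$$-Cb\|f\|^2\int_1^\infty x^3e^{-(1+\delta/2)\sqrt{2x}}\,d\mu(x)\ge-Cb\|f\|^2,$$
by the growth bound on $\mu$. ∎

From now on assume $\kappa\le c_0\tau$ for a small absolute constant $c_0$, and set $a=4C_1\kappa^2$. We take $c_0$ small enough that $a<\kappa\tau$ and $a\le b/5$. In particular, $a\notin S$.

**Lemma E.3.** We have $\sigma(a)\ge e^{-C_2\kappa}$, where $C_2$ is absolute and does not depend on $c_0$. Moreover, for $a\le u\le3\tau^2/2$,
$$\langle r_a,r_u\rangle^2\ge\frac a{16b}\,\sigma(a)\sigma(u).$$

*Proof.* Let $f$ have density $\mathbb 1_{[2/\kappa,\,1+2/\kappa]}$. Then $\|f\|^2\le Ce^{\kappa/8}$, $f(a)\ge e^{-C\kappa}$, and $|f|\le e^{-2\tau}$ on $S$. By Lemma C.2, the function $\sum_sf(s)\varphi_s$ has norm at most $e^{-\tau}$. Subtracting it from $f$ gives an element of $\mathcal H_S$ that proves the first claim, provided $c_0$ is small.

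For the second claim, put
$$T(z)=\frac{2z-b}{\sqrt{b(b-a)}},\qquad B(z)=\frac{T(z)-T(a)}{1-T(a)T(z)}.$$
Lemma E.2 says that $\|Tg\|\ge\|g\|$ whenever $g\in\mathcal H_S$ and $zg\in\mathcal H$. Also
$$1-T(u)^2=\frac{4u(b-u)-ab}{b(b-a)},$$
which is at least $a/b$ at $u=a$ and at least $1/4$ at $u=3\tau^2/2$. The function $B$ increases from $0$ between these two points. Evaluating at the right endpoint therefore gives, throughout the interval,
$$1-B(u)^2=\frac{(1-T(a)^2)(1-T(u)^2)}{(1-T(a)T(u))^2}\ge\frac a{16b}.$$

Now take any $f\in\mathcal H_S$ with $f(a)=0$ and $\|f\|\le1$. By Lemma E.1, $g=f/(T-T(a))$ belongs to $\mathcal H_S$, and so does $Tg=f+T(a)g$. Put $\tilde f=(1-T(a)T)g$. Expanding the norms gives
$$\|f\|^2-\|\tilde f\|^2=(1-T(a)^2)\big(\|Tg\|^2-\|g\|^2\big)\ge0.$$
Since $f(u)=B(u)\tilde f(u)$, we get $|f(u)|^2\le B(u)^2\sigma(u)$. The supremum of the left side over these $f$ is $\sigma(u)-\langle r_a,r_u\rangle^2/\sigma(a)$. Rearranging proves the claim. ∎

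*Proof of Theorem 4.2, part 2.* It suffices to construct, for large $n$ and $m\le\sqrt n$, a union of shells with $|X|\le2n$ and $|E|=m$ that attains the stated order. Halving $n$ and decreasing $m$ to this range changes only the constant. For bounded $n$, add one distant point to a singleton.

Set $\tau=(\log n)/\sqrt3$ and $\kappa=\max\{1,c_0\log m\}$, with $c_0\le1/(200C_2)$. For large $n$ we have $\kappa\le c_0\tau$. Using Lemma E.3,
$$\frac1{n\varepsilon}\le e^{-0.16\tau},\qquad \frac1{\sigma(a)}\le e^{\tau/200},\qquad m\,\sigma(a)\ge e^{-C_2}. \tag{13}$$

**Step 1: the outer level.** For $s\in S$, the function $\frac{z-s}{z+2}\varphi_s$ lies in $\mathcal H_S$. By Lemmas E.1 and C.2, its norm is at most $C\tau^2\varepsilon^{-1/2}$. Hence
$$|\varphi_s(u)|\le C\tau^4\sqrt{\sigma(u)/\varepsilon}\qquad(u\ge s+1). \tag{14}$$

Let $s=\max S$, and suppose that $\sigma\le1/n$ on $[s+1,\infty)$. The function $\sqrt\varepsilon\,\varphi_s$ is bounded by $1$ on the half-plane. By (13) and (14), it is bounded by $e^{-(\pi/4+0.07)\tau}$ on that ray. Lemma C.3 at $z=s$ then gives
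$$\frac\pi4\ge\Big(\frac\pi4+0.07\Big)\frac2\pi\arcsin\frac s{s+1}.$$
This is false for large $\tau$, because $s\ge\tau$.

The function $\sigma$ is continuous and satisfies $\sigma(u)\le e^{-\sqrt{2u}}$. So there is a level $u_*$ with
$$\sigma(u_*)=1/n,\qquad \max S+1\le u_*\le3\tau^2/2.$$

**Step 2: the configuration.** Let $X$ consist of a shell of size $n$ at level $u_*$ and a shell of size $\lceil ne^{-\tau/10}\rceil$ at each level of $S$. Let $E$ be a shell of size $m$ at level $a$. The shells other than the outer one contain at most $ne^{-\tau/20}$ points in total. By Lemma C.1,
$$\operatorname{Mag}(X\cup E)-\operatorname{Mag}(X)=\frac1{\vartheta_{u_*}+\Gamma_{S\cup\{a\}}}-\frac1{\vartheta_{u_*}+\Gamma_S}+O(ne^{-\tau/40}). \tag{15}$$

**Step 3: the increase.** By definition, $\Gamma_S\ge\sigma(u_*)=1/n$. To bound $\Gamma_{S\cup\{a\}}$, use the coefficients
$$c_a=\frac{\langle r_a,r_{u_*}\rangle}{\sigma(a)+1/m},\qquad c_s=\varphi_s(u_*)-c_a\varphi_s(a)\quad(s\in S).$$
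The residual is $r_{u_*}-c_ar_a$. By Lemma E.3 and (13),
$$\|r_{u_*}-c_ar_a\|^2+\frac{c_a^2}m=\frac1n-\frac{\langle r_a,r_{u_*}\rangle^2}{\sigma(a)+1/m}\le\frac1n\Big(1-\frac{c\kappa^2}{\tau^2}\Big).$$

We also have $c_a^2\le1/(n\sigma(a))$ and $\varphi_s(a)^2\le1/\varepsilon$. Together with (13) and (14), these give $\sum_{s\in S}c_s^2\le e^{-0.15\tau}$. Hence $\sum_{s\in S}\vartheta_sc_s^2\le e^{-\tau/20}/n$, and for large $n$,
$$\Gamma_{S\cup\{a\}}\le\frac1n\Big(1-\frac{c\kappa^2}{\tau^2}\Big).$$
Since $\vartheta_{u_*}\le1/n$, the right side of (15) is at least $cn\kappa^2/\tau^2$. Finally $\kappa\ge c\log(m+1)$, which completes the proof. ∎

## F Proofs: Gaussian Samples

**Lemma F.1.** If a linear map $\Psi$ of $\mathbb R^D$ has all its singular values in $[e^{-\theta},e^\theta]$, then every nonempty finite $W\subset\mathbb R^D$ satisfies
$$\big|\log\operatorname{Mag}(\Psi W)-\log\operatorname{Mag}(W)\big|\le(2|W|+1)\theta.$$

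*Proof.* Restrict $\Psi$ to the span of $W$, of dimension $d\le|W|$, and identify that span and its image with $\mathbb R^d$. The Fourier transform of $e^{-\|\Psi x\|}$ is
$$c_d|\det\Psi|^{-1}\big(1+\|\Psi^{-\top}\xi\|^2\big)^{-(d+1)/2},$$
where $c_d$ is a normalizing factor. This is within a factor $e^{(2d+1)\theta}$ of the transform of $e^{-\|x\|}$. The quadratic forms of the two similarity matrices obey the same comparison, and (1) gives the claim. ∎

*Proof of Corollary 5.1.* For $D\ge N$, the singular values of a standard Gaussian $D\times N$ matrix lie within $\sqrt N+s$ of $\sqrt D$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $N=2n$ and $s=\sqrt n$.

With probability tending to one, a map $\Psi$ as in Lemma F.1, with $\theta=O(\sqrt{n/D})$, sends the $2n$ samples to orthogonal vectors of length $\sqrt D$. Their scaled pairwise distances then equal $\ell$. Since $n\theta\to0$, this map changes the magnitude of every set of at most $3n$ points by a factor $1+o(1)$, uniformly.

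With $W=X\cup Y\cup E$, monotonicity gives
$$1-\frac{\operatorname{Mag}_X(t)}{\operatorname{Mag}_W(t)}\le\tilde d^t_{Mag}(X,Y\cup E)\le2-\frac{\operatorname{Mag}_X(t)+\operatorname{Mag}_Y(t)}{\operatorname{Mag}_W(t)}.$$
By (5), both samples have magnitude $(1+o(1))e^\ell$. Now apply Theorem 4.1 to $\Psi(X\cup Y)$. Part 1 makes the right side $o(1)$ for every $E$ below the threshold. Part 2 supplies a set of outliers whose preimage under $\Psi$ makes the left side $1-o(1)$. ∎
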